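\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\nn}{\mathsf{n}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{An Order Barrier for Dual and Law-Invariant\\ Evaluation of Dynamic Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
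We study time discretizations of the dynamic risk measure with driver $\gamma|z|$. We enlarge the dual method of Ruszczy\'nski and Yao by allowing, at each step, any radius of the dual ball and any law-invariant convex risk measure in place of the expectation, both independent of the state. On sufficiently fine grids with $N$ steps, no such method keeps its error below $c/N$ at all grid times, even for a Brownian state in dimension $d\ge2$ and six fixed smooth costs. Order one is attained by rearranging the densities of the dual method, which gives a composition of Wang transforms. With exact transitions, it overestimates the risk by at most $C/N$ for Lipschitz costs and uniformly elliptic diffusions whose coefficients are bounded, Lipschitz in space, and $\frac12$-H\"older in time. On uniform grids, iterating one mean--semideviation of order greater than one, or one Average Value at Risk, has worst-case error at least $cN^{-1/2}$ or $c(N^{-1}\log N)^{1/2}$, respectively.
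\end{abstract}

\section*{Introduction}

The aim of this paper is to determine how much accuracy can be gained by building a law-invariant risk measure into the dual method of Ruszczy\'nski and Yao \cite{RY}. That method approximates the dynamic risk $Y_t$ defined by the backward stochastic differential equation (BSDE)
\begin{equation}\label{bsde}
Y_t=\varPhi(X_T)+\int_t^T g(Z_s)\,ds-\int_t^T Z_s\,dW_s,\qquad 0\le t\le T,
\end{equation}
by keeping the Girsanov kernel of the dual representation constant on each of $N$ intervals. The outcome is a time-consistent coherent risk measure in discrete time. It underestimates the risk, and the error bound given in \cite{RY} is of order $N^{-1/2}$. We work with $g(z)=\gamma|z|$, the form of the risk term in both numerical examples of \cite{RY}.

The other standard way to obtain time consistency is to compose law-invariant one-step risk measures, as is common in risk-averse dynamic programming \cite{R10}. Kupper and Schachermayer \cite{KS} showed that law invariance of the whole evaluation essentially forces the entropic measure; see Bensaid \emph{et al.} \cite{BDMS} for BSDEs. Beiglb\"ock, Pesenti, and Sylvestre \cite{BPS} characterize the compositions by a weaker, adapted form of law invariance. Stadje \cite{St} and Madan, Pistorius, and Stadje \cite{MPS} proved that suitably scaled compositions converge to solutions of BSDEs. Related limits for Wasserstein perturbations are obtained in \cite{BEK,FKN}.

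Rates for piecewise-constant controls go back to Krylov \cite{Kr}. Jakobsen, Picarelli, and Reisinger \cite{JPR} raised his exponent $1/6$ to $1/4$, and observed that this particular approximation cannot exceed order one. Blessing \emph{et al.} \cite{BJKL} obtain fractional rates for general convex monotone iterations. For smooth drivers, Chassagneux and Crisan \cite{CC} construct Runge--Kutta schemes of higher order, with order barriers of their own, but they do not require the steps to be risk measures. We know of no earlier first-order estimate for a law-invariant composition approximating \eqref{bsde} with our driver, and of no lower bound valid for all choices of the one-step measures.

We treat a class that contains both constructions, and we prove two main results. The first is that \emph{every} method in the class has error at least $c/N$ on one of six smooth costs, for a Brownian state in dimension $d\ge2$ (Theorem \ref{t:barrier}). The grid must be sufficiently fine, but need not be uniform. The risk measures and radii may depend on the grid and on time, but not on the state or the cost. As in \cite{RY}, the error is measured at all grid times; if all steps are identical, time zero suffices. The second result is that order one is attained, from the conservative side and for uniformly elliptic diffusions satisfying Assumption \ref{a:data}, by a composition of Wang transforms \cite{Wa} (Theorem \ref{t:upper}).

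The reason for the barrier is the following. Write the Hessian of the value function in the frame of its gradient, and let $\beta$ be the mixed entry and $\kappa$ the transversal one. At second order in the step, the true risk depends on these entries through $\beta^2+\kappa^2$. The one-step distribution of the cost depends on them through $2\beta^2+\kappa^2$, and a constant dual control does not see them at all. The main work is to show that an arbitrary sequence of risk measures cannot compensate for this mismatch over many steps.

Section \ref{s:problem} defines the class of methods. In section \ref{s:rearranged} we derive the Wang scheme from the dual method, and in section \ref{s:upper} we estimate its error. Section \ref{s:local} expands an arbitrary spectral risk measure on a short interval. The lower bound is proved in section \ref{s:barrier}. In section \ref{s:appl} we apply the same tools to two popular risk measures.

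\section{The Evaluation Problem and the Class of Methods}\label{s:problem}

Let $W$ be a $d$-dimensional Brownian motion with its filtration $\{\mathcal F_t\}$, and let
\[
dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t
\]
in $\Rb^d$. We write $X^{t,x}$ for the solution started from $x$ at time $t$.

\begin{assumption}\label{a:data}
The functions $b$ and $\sigma$ are bounded, Lipschitz in $x$, and $\frac12$-H\"older in $t$. The matrices $\sigma\sigma^{\top}$ are uniformly positive definite, and $\varPhi$ is Lipschitz.
\end{assumption}

This is the assumption of \cite{RY} with boundedness added. We fix $\gamma>0$ and $g(z)=\gamma|z|$. We denote the corresponding evaluation on $[s,t]$ by $\rho_{s,t}$, and we put $v(t,x)=\rho_{t,T}[\varPhi(X_T^{t,x})]$. Thus $Y_t=v(t,X_t)$. The symbol $\Nc$ stands for a standard normal variable, $\|\cdot\|$ for the $L^2$-norm, and $C,c$ for positive constants that may change from line to line.

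For $\xi\in L^2$, let $q_\xi$ be a nondecreasing function such that $q_\xi(\Nc)$ has the law of $\xi$. A \emph{spectrum} is a nondecreasing function $\psi\ge0$ with $\psi(\Nc)\in L^2$ and $\Eb\psi(\Nc)=1$. It defines the coherent risk measure
\begin{equation}\label{spectral}
R_\psi[\xi]=\Eb\big[q_\xi(\Nc)\psi(\Nc)\big]=\max\big\{\Eb[\varGamma\xi]:\ \varGamma\text{ has the law of }\psi(\Nc)\big\};
\end{equation}
the second equality is the Hardy--Littlewood inequality. By a \emph{law-invariant convex risk measure} we mean a functional
\begin{equation}\label{kusuoka}
R[\xi]=\sup_\psi\big\{R_\psi[\xi]-\alpha(\psi)\big\},\qquad \alpha(\psi)\in[0,\infty],\quad \inf_\psi\alpha(\psi)=0,
\end{equation}
which is finite on Lipschitz functions of Gaussian vectors. By the Kusuoka representation \cite{Ku,FR}, this covers all real-valued, monotone, convex, translation-equivariant, law-invariant functionals with $R[0]=0$ on an atomless space $L^r$, $1\le r<\infty$.

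Take a grid $0=t_0<\dots<t_N=T$ with steps $h_i=t_{i+1}-t_i$. A \emph{generalized dual method} is specified by radii $\gamma_i\ge0$ and law-invariant convex risk measures $R_i$. At step $i$ it evaluates $R_i$ under each constant Girsanov kernel $a$ with $|a|\le\gamma_i$, and takes the largest value. For a \emph{Brownian state}, that is, for $b=0$ and $\sigma=\mathbb I$, the method reads
\begin{equation}\label{method}
u_N=\varPhi,\qquad u_i=\Rc_iu_{i+1},\qquad \Rc_if(x)=\max_{|a|\le\gamma_i}R_i\big[f(x+ah_i+W_{h_i})\big].
\end{equation}
The operators $\Rc_i$ are monotone, and they commute with translations and with the addition of constants. Hence they preserve Lipschitz constants and are nonexpansive in the supremum norm.

The choice $R_i=\Eb$, $\gamma_i=\gamma$ is the method of \cite{RY}; we denote its output by $\tilde v_i$. The choice $\gamma_i=0$ gives the law-invariant compositions. At the origin, such a composition assigns the same value to all costs $z\cdot x$ with a given $|z|$, while the true value is $Tg(z)$. Thus the drivers $\gamma|z|$ are the only nonzero convex, positively homogeneous drivers $g(z)$ that these compositions can approximate.

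\section{The Rearranged Dual Method}\label{s:rearranged}

On an interval of length $h$, a constant control with $|a|=\gamma$ has a density distributed as $\exp(\lambda\Nc-\lambda^2/2)$, where $\lambda=\gamma\sqrt h$. Admitting all rearrangements of this density in \eqref{spectral} yields the Wang transform
\[
\Wc_\lambda[\xi]=\Eb\big[q_\xi(\Nc)\,\ee^{\lambda\Nc-\lambda^2/2}\big]=\Eb\,q_\xi(\Nc+\lambda).
\]
We write $\nn(z)=z/|z|$, with $\nn(0)$ a fixed unit vector.

\begin{lemma}\label{l:major}
For all $\xi\in L^2(\mathcal F_h)$ we have $\rho_{0,h}[\xi]\le\Wc_{\gamma\sqrt h}[\xi]$. Moreover, $\Wc_{\gamma\sqrt h}$ is the smallest law-invariant functional with this property.
\end{lemma}
\begin{proof}
The control $\hat\mu=\gamma\,\nn(Z)$ satisfies $\hat\mu\cdot Z=g(Z)$, as in the maximum principle of \cite{RY}. By Girsanov's theorem, $\rho_{0,h}[\xi]=\Eb[\hat\varGamma\xi]$ with $\hat\varGamma=\exp(\int_0^h\hat\mu\,dW-\gamma^2h/2)$. By L\'evy's theorem, $\int\nn(Z)\,dW$ is a Brownian motion. Thus $\hat\varGamma$ has the same law as the density of a constant control of norm $\gamma$, and \eqref{spectral} applies. Conversely, $\xi'=q_\xi(W^1_h/\sqrt h)$ has the law of $\xi$, and the constant control $(\gamma,0,\dots,0)$ gives $\rho_{0,h}[\xi']\ge\Wc_{\gamma\sqrt h}[\xi]$.
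\end{proof}

A closely related comparison underlies the composition of Gaussian differential privacy \cite{DRS}. We also need two known forms of Gaussian isoperimetry.

\begin{lemma}\label{l:iso}
If $G$ is a standard Gaussian vector and $f$ is Lipschitz, then
\begin{equation}\label{iso1}
\Wc_\lambda[f(G)]\le\Eb\max_{|y|\le\lambda}f(G+y).
\end{equation}
If $F\in\mathbb D^{1,2}$ is $\mathcal F_h$-measurable, with Malliavin derivative $DF$, then
\begin{equation}\label{iso2}
\Eb\big[q_F(\Nc)\,\Nc\big]\le\Eb\Big[\Big(\int_0^h|D_sF|^2ds\Big)^{1/2}\Big].
\end{equation}
\end{lemma}
\begin{proof}
By \cite{Bo,ST}, the $\lambda$-neighborhood of a set of Gaussian measure $\Pb(\Nc>z)$ has measure at least $\Pb(\Nc>z-\lambda)$. Applied to the superlevel sets of $f$, this shows that the maximum in \eqref{iso1} stochastically dominates $q_{f(G)}(\Nc+\lambda)$. Differentiating \eqref{iso1} at $\lambda=0$ gives \eqref{iso2} for smooth cylindrical $F$. Both sides are continuous on $\mathbb D^{1,2}$, because $\|q_F(\Nc)-q_{F'}(\Nc)\|\le\|F-F'\|$.
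\end{proof}

In this section and the next one, the grid is uniform, $\Delta=T/N$, and $\lambda=\gamma\sqrt\Delta$. The \emph{rearranged dual method} is
\begin{equation}\label{wang}
\hat v_N=\varPhi,\qquad \hat v_i(x)=\Wc_\lambda\big[\hat v_{i+1}(X^{t_i,x}_{t_{i+1}})\big].
\end{equation}
It is coherent and time-consistent, and it requires no optimization. For a Brownian state, it and the original method enclose the risk in an interval of explicit length.

\begin{theorem}\label{t:bracket}
For a Brownian state and an $L$-Lipschitz cost $\varPhi$, in every dimension,
\[
\tilde v_i\le v(t_i,\cdot)\le\hat v_i\le\tilde v_i+\gamma L\Delta,\qquad i=0,\dots,N.
\]
\end{theorem}
\begin{proof}
The first two inequalities follow by backward induction from the feasibility of constant controls and from Lemma \ref{l:major}. Put $\mathsf Pf(x)=\Eb f(x+W_\Delta)$ and $\mathsf Mf(x)=\max_{|y|\le\gamma\Delta}f(x+y)$. The dual step is $\mathsf{MP}$. By \eqref{iso1}, the step \eqref{wang} is at most $\mathsf{PM}$. With $m=N-i$,
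\[
\hat v_i\le(\mathsf{PM})^m\varPhi\le\mathsf M(\mathsf{PM})^m\varPhi=(\mathsf{MP})^m\mathsf M\varPhi\le(\mathsf{MP})^m\varPhi+\gamma L\Delta.\qedhere
\]
\end{proof}

\section{Error Estimates for Elliptic Diffusions}\label{s:upper}

Here the constants depend only on $\gamma$, $T$, $d$, and the bounds in Assumption \ref{a:data}. We write $\Eb_i=\Eb[\,\cdot\,|\mathcal F_{t_i}]$ and define the local errors
\[
\tau_i(x)=\Wc_\lambda\big[v(t_{i+1},X^{t_i,x}_{t_{i+1}})\big]-v(t_i,x).
\]
By Lemma \ref{l:major}, $\tau_i\ge0$ and $\hat v_i\ge v(t_i,\cdot)$.

\begin{lemma}\label{l:accum}
If $X_0=x$, then $\hat v_0(x)-v(0,x)\le\ee^{\gamma^2T/2}\big\|\sum_{i<N}\tau_i(X_{t_i})\big\|$.
\end{lemma}
\begin{proof}
Let $\xi_i=\hat v_i(X_{t_i})-v(t_i,X_{t_i})+\sum_{j<i}\tau_j(X_{t_j})\ge0$. By subadditivity, $\xi_i$ is at most the value of $\Wc_\lambda$ on the conditional law of $\xi_{i+1}$ given $\mathcal F_{t_i}$. The Cauchy--Schwarz inequality gives $\xi_i^2\le\ee^{\lambda^2}\Eb_i\xi_{i+1}^2$, and we iterate.
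\end{proof}

We estimate this sum for regularized data. We mollify $b,\sigma,\varPhi$ in $x$ and use the driver $g(z)=\gamma(|z|^2+\delta^2)^{1/2}$, which is $\gamma$-Lipschitz and at least $\gamma|z|$. The variables $Y_{t_i}$ converge in $L^2$ when the regularization is removed. So do the variables $\tau_i(X_{t_i})$, because $\Wc_\lambda$ is Lipschitz on $L^2$. It is thus enough to bound the positive part of the sum uniformly in the regularization.

For smooth data the following facts are standard \cite{PP}, \cite[Ch.~5]{Zh}. The process $P_s=\nabla v(s,X_s)$ is bounded, and $Z_s=\sigma_s^\top P_s$, where $\sigma_s=\sigma(s,X_s)$. If $J_{s,t}$ is the Jacobian of the flow from $s$ to $t$, then $J_{0,s}^\top P_s$ solves the linear BSDE obtained by differentiating \eqref{bsde}. The moments of its solution and of $J_{0,s}^{\pm1}$ are controlled by the Lipschitz constants of the data. It\^o's product rule therefore gives
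\begin{equation}\label{P}
dP_s=\zeta_s\,ds+\varUpsilon_s\,dW_s,\qquad |P_s|\le C,\qquad \Eb\int_0^T\big(|\zeta_s|^2+|\varUpsilon_s|^2\big)\,ds\le C.
\end{equation}

\begin{lemma}\label{l:onestep}
For the regularized data, with $\varXi_i=\big(\Eb_i\int_{t_i}^{t_{i+1}}|Z_s-Z_{t_i}|^2ds\big)^{1/2}$,
\[
\tau_i(X_{t_i})\le C\Delta\Big(\Delta+\varXi_i+\Eb_i|P_{t_{i+1}}|-|P_{t_i}|+\Eb_i\int_{t_i}^{t_{i+1}}|\zeta_s|\,ds\Big).
\]
\end{lemma}
\begin{proof}
We condition on $\mathcal F_{t_i}$, call the interval $[0,\Delta]$, and omit the index $i$. Let $F=Y_\Delta$ and $|y|_*^2=\Delta^{-1}\int_0^\Delta|y_s|^2ds$.

By \eqref{bsde}, $F$ is within $C\varXi$ in $L^2$ of the Gaussian variable $Y_0-\Delta g(Z_0)+Z_0\cdot W_\Delta$. Hence $q_F(\Nc)$ is within $C\varXi$ of an affine function of $\Nc$. The variable $\ee^{\lambda\Nc-\lambda^2/2}-1-\lambda\Nc$ is orthogonal to such functions and has norm at most $C\Delta$. With \eqref{iso2}, this gives
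\[
\Wc_\lambda[F]\le\Eb F+\gamma\Delta\,\Eb|DF|_*+C\Delta\varXi.
\]
Let $e_s=\nn(\sigma_s^\top\nn(P_s))$, so that $e_s\cdot Z_s=|Z_s|$. Malliavin duality and \eqref{bsde} yield
\[
\Eb\int_0^\Delta e_s\cdot D_sF\,ds=\Eb\int_0^\Delta|Z_s|\,ds-\Eb\Big[\int_0^\Delta\big(g(Z_s)-g(Z_0)\big)ds\int_0^\Delta e_s\,dW_s\Big].
\]
The last term has modulus at most $\gamma\Delta\varXi$. Since $Y_0\ge\Eb F+\gamma\Eb\int_0^\Delta|Z_s|ds$, we obtain
\begin{equation}\label{tau}
\tau\le\gamma\,\Eb I+C\Delta\varXi,\qquad I=\Delta|DF|_*-\int_0^\Delta e_s\cdot D_sF\,ds=\frac\Delta2\,|DF|_*\Big|\frac{DF}{|DF|_*}-e\Big|_*^2 .
\end{equation}
Here $D_sF=(J_{s,\Delta}\sigma_s)^\top P_\Delta$, and $I=0$ if $P_\Delta=0$.

Put $M=\sup_s(|J_{s,\Delta}\sigma_s-\sigma_0|+|\sigma_s-\sigma_0|)$, so that $\Eb[M^2+M^3]\le C\Delta$. Put also $\varTheta=|\nn(P_\Delta)-\nn(P_\cdot)|_*\le2$. In any normed space, $\big|y/|y|-y'/|y'|\big|\le2|y-y'|/|y'|$. We use this and ellipticity to compare both $DF/|DF|_*$ and $e$ with the constant function $\nn(\sigma_0^\top P_\Delta)$. The result is
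\[
I\le C\Delta|P_\Delta|(1+M)(M^2+\varTheta^2)\le C\Delta\big(M^2+M^3+|P_\Delta|\varTheta^2\big),
\]
where we used $M\varTheta^2\le M^2+\varTheta^2$. Finally, for every $s$,
\[
\tfrac12\Eb\big[|P_\Delta|\,|\nn(P_\Delta)-\nn(P_s)|^2\big]=\Eb|P_\Delta|-\Eb[\nn(P_s)\cdot P_\Delta],
\]
and \eqref{P} gives $\Eb[\nn(P_s)\cdot P_\Delta]\ge\Eb|P_s|-\Eb\int_s^\Delta|\zeta|\ge|P_0|-\Eb\int_0^\Delta|\zeta|$. Substitution into \eqref{tau} completes the proof.
\end{proof}

\begin{theorem}\label{t:upper}
Under Assumption \ref{a:data}, the method \eqref{wang} satisfies, for all $N$, $i$, and $x$,
\[
0\le\hat v_i(x)-v(t_i,x)\le C\Delta.
\]
\end{theorem}
\begin{proof}
We may take $i=0$. By Lemmas \ref{l:accum} and \ref{l:onestep}, it suffices to bound in $L^2$ the sum of the parentheses in Lemma \ref{l:onestep}. We have $|Z_s-Z_{t_i}|\le C|P_s-P_{t_i}|+C|\sigma_s-\sigma_{t_i}|$. Thus \eqref{P} implies $\sum\Eb\varXi_i^2\le C\Delta$, which is Zhang's regularity estimate \cite{Zh}, and $\|\sum\varXi_i\|^2\le CN\Delta\le C$. In the same way, the sum of the terms containing $\zeta$ has squared norm at most $T\,\Eb\int_0^T|\zeta|^2$. The remaining sum is
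\[
\sum_i\big(\Eb_i|P_{t_{i+1}}|-|P_{t_i}|\big)=|P_T|-|P_0|-\sum_i\big(|P_{t_{i+1}}|-\Eb_i|P_{t_{i+1}}|\big).
\]
The last sum consists of martingale differences. Its squared norm is at most $\sum\Eb|P_{t_{i+1}}-P_{t_i}|^2\le C$.
\end{proof}

\begin{remark}
Uniform ellipticity cannot be dropped. Let $d=1$, $b=0$, and $\varPhi(x)=x$. For deterministic $\sigma>0$ we have $v(0,0)=\gamma\int_0^T\sigma\,dt$. The volatilities given by $\sigma^2=\Delta$ and $\sigma^2=\Delta(1+\frac12\sin(2\pi t/\Delta))$ are $\frac12$-H\"older uniformly in $\Delta$. They have the same transition laws on the grid, but their risks differ by $c\sqrt\Delta$.
\end{remark}

\section{Spectral Risk on Small Intervals}\label{s:local}

We now prepare the lower bound. Nothing is known about the spectra that a method uses, so we need an expansion which is uniform over all of them.

Let $d=2$, $0<h\le1$, and $B=\sqrt h\,\Nc$. For a spectrum $\psi$, let $\nu_\psi$ be the law of $B$ under the density $\psi(\Nc)$. Let $\theta_\psi$ be the measure on $\Rb$ with density
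\[
\nu_\psi(w,\infty)-\Pb(B>w)=\Cov\big(\mathbf 1_{B>w},\psi(\Nc)\big)\ge0.
\]
For every Lipschitz function $F$ on $\Rb$,
\begin{equation}\label{theta}
\int F\,d\nu_\psi=\Eb F(B)+\int F'\,d\theta_\psi,
\end{equation}
and this equals $R_\psi[F(B)]$ if $F$ is nondecreasing. The total mass of $\theta_\psi$ is $\ell(\psi):=R_\psi[B]$.

We call a smooth function $f$ on $\Rb^2$ \emph{$\eta$-flat} if all derivatives of $f(x)-x_1$ of orders $1$ to $7$ are bounded by $\eta$. At a given point we put $p=|\nabla f|$ and $e=\nabla f/p$, and we let $n$ be $e$ rotated by a right angle. Subscripts $e,n$ denote derivatives along these two vectors, which are held fixed during differentiation. We set
\[
\beta=f_{en},\qquad \kappa=f_{nn}.
\]
A \emph{local expression} is a smooth function of the derivatives of $f$ of orders $1$ to $4$ at the point.

\begin{lemma}\label{l:local}
There are absolute constants $\eta_0,C$ and local expressions $\tilde c,c_3$ with the following property. For an $\eta$-flat $f$ with $\eta\le\eta_0$, and for $x\in\Rb^2$, define
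\begin{gather*}
\phi(w)=c_0+c_1\sin w+2c_2(1-\cos w)+2c_3(1-\cos w)\sin w,\\
c_0=p+h\Big(\frac{f_{enn}}2-\frac{\beta^2}p+\frac{\kappa^2}{4p}\Big),\qquad c_1=f_{ee}+h\tilde c,\qquad c_2=\frac{f_{eee}}2+\frac{3\beta^2}{2p}.
\end{gather*}
Then $\sup|\phi-1|\le C\eta$, and for every spectrum $\psi$,
\[
\Big|R_\psi[f(x+W_h)]-\Eb f(x+W_h)-\int\phi\,d\theta_\psi\Big|\le C\eta\Big(\int(1-\cos w)^2\,\theta_\psi(dw)+h^3\Big).
\]
\end{lemma}
\begin{proof}
We use coordinates $w=(w_1,w_2)$ along $(e,n)$ with origin $x$, and we assume that $f(0)=0$.

\emph{Step 1: removing $w_2$.} We use a measure-preserving change of variables, in the manner of a Birkhoff normal form. For a smooth compactly supported function $S$, consider the vector field
\[
V=(V_1,V_2)=(w_2S-h\partial_2S,\ h\partial_1S-w_1S).
\]
The field $\ee^{-|w|^2/2h}V$ is divergence-free. Hence the time-one flow $\varTheta$ of $V$ preserves the law of $W_h$, and we may replace $f$ by $F=f\circ\varTheta$.

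We assign degree one to $w_1,w_2$ and degree two to $h$. We take $S=\chi\,(S_1+S_2+S_3)$, where $\chi$ is a fixed cutoff equal to one near the origin and $S_j$ is a homogeneous polynomial of degree $j$ in $(w,h)$. As a differential operator, $V$ raises degrees by at least one. Thus $F=f+Vf+\frac12V^2f+\frac16V^3f$ up to terms of degree five. The part $F_{j+1}$ of degree $j+1$ is $p(w_2-h\partial_2)S_j$ plus a polynomial determined by $f$ and $S_1,\dots,S_{j-1}$.

The operator $w_2-h\partial_2$ maps each Hermite polynomial in $w_2$, with variance $h$, to the next one. Its range therefore consists of the polynomials with zero average over $w_2\sim N(0,h)$. We choose $S_1,S_2,S_3$ successively so that $F_2,F_3,F_4$ do not depend on $w_2$. The coefficients of these polynomials are local expressions of size $O(\eta)$.

We compute $F_2$ and $F_3$, writing $f_j$ for the homogeneous parts of $f$. We have $S_1=a_1w_1+a_2w_2$ with $a_1=-\beta/p$ and $a_2=-\kappa/(2p)$. The field generated by $S_1$ is
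\[
U=\big(a_1w_1w_2+a_2(w_2^2-h),\ -a_1(w_1^2-h)-a_2w_1w_2\big),
\]
and $F_2=f_2+pU_1=\frac12f_{ee}w_1^2+\frac12\kappa h$. Next, $F_3$ is the $w_2$-average of
\[
f_3+Uf_2+\tfrac p2\,UU_1=f_3+f_{ee}w_1U_1-\tfrac p2\,UU_1 .
\]
The average of $U_1$ is zero, and that of $UU_1$ is $-a_1^2(w_1^3-2hw_1)-2a_2^2hw_1$. Hence
\[
F_3=\frac{f_{eee}}6w_1^3+\frac{f_{enn}}2hw_1+\frac{\beta^2}{2p}(w_1^3-2hw_1)+\frac{\kappa^2}{4p}hw_1.
\]
Write $\partial_1F_4=\tilde c\,hw_1+c'w_1^3$ and set $c_3=c'+f_{ee}/6$. Then $\phi(w_1)$ agrees with $\partial_1F$ through degree three. Let $\bar F$ be the antiderivative of $\phi$ that agrees with $F$ through degree four.

The derivatives of $F-pw_1$ of orders $1$ to $5$ in the variables $(w,\sqrt h)$ are $O(\eta)$, and $\phi-p=O(\eta)$. Taylor's formula near the origin and linear growth away from it give
\begin{equation}\label{rem}
|F(w)-\bar F(w_1)|\le C\eta\,\omega\big(|w|+\sqrt h\big),\qquad \omega(t)=\min(t,t^5).
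\end{equation}
For small $\eta_0$ the function $\bar F$ is increasing, so $R_\psi[\bar F(B)]-\Eb\bar F(B)=\int\phi\,d\theta_\psi$ by \eqref{theta}.

\emph{Step 2: the remainder.} We claim that $|\xi|\le\omega(|W_h|+\sqrt h)$ implies
\begin{equation}\label{dev}
R_\psi[\xi]-\Eb\xi\le C\int\min(w^4,1)\,\theta_\psi(dw).
\end{equation}
Both sides are covariances of $\psi(\Nc)$ with nondecreasing functions of $\Nc$. Up to a constant, $\psi$ is a positive mixture of indicators $\mathbf 1_{(z,\infty)}$. It is thus enough to compare the covariances with one such indicator.

Put $\pi_z=\Pb(\Nc>|z|)$, $t=\sqrt h(1+|z|)$, and $m=1+\log(1/\pi_z)\le C(1+|z|)^2$. By H\"older's inequality and Gaussian moment bounds,
\[
\Cov\big(q_\xi(\Nc),\mathbf 1_{\Nc>z}\big)\le2\pi_z^{1-1/m}\|\xi\|_{L^m}\le C\pi_z\,\omega(t).
\]
If $z\ge0$ and $-\sqrt h\le w\le\sqrt hz$, then $\Cov(\mathbf 1_{B>w},\mathbf 1_{\Nc>z})=\pi_z\Pb(B\le w)\ge c\pi_z$. This interval has length $t$, so the integral of $\min(w^4,1)$ over it is at least $c\,\omega(t)$. The case $z<0$ is symmetric, and \eqref{dev} follows.

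\emph{Step 3: the tails.} By \eqref{rem}, \eqref{dev}, and the subadditivity of $R_\psi-\Eb$, it remains to show that
\[
\int\min(w^4,1)\,d\theta_\psi\le C\int(1-\cos w)^2d\theta_\psi+Ch^3 .
\]
On $[-1,1]$ the integrands are comparable. On $(-\infty,-1)$ the density of $\theta_\psi$ is at most $\Pb(B\le w)$, which contributes $O(h^3)$. Finally, $(u-1)_+\le C\int_{1/2}^u(1-\cos w)^2dw$ for $u\ge\frac12$. Therefore
\[
\theta_\psi(1,\infty)\le\int(u-1)_+\,\nu_\psi(du)\le C\int_{1/2}^\infty(1-\cos w)^2\,\nu_\psi(w,\infty)\,dw .
\]
Replacing $\nu_\psi(w,\infty)$ by the density of $\theta_\psi$ costs another $O(h^3)$.
\end{proof}

\section{The Order Barrier}\label{s:barrier}

From now on the state is Brownian, and the constants depend only on $\gamma$ and $T$. All costs will depend on $(x_1,x_2)$ only, so we may take $d=2$. The scaling $(t,x)\mapsto(r^2t,rx)$ preserves the class \eqref{method} and multiplies $\gamma T$ by $r$. We may thus assume that $\gamma T=1$.

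A method is \emph{stationary} if $h_i$, $\gamma_i$, and $R_i$ do not depend on $i$. The \emph{error} of a method on a cost is
\[
\max_i\,\sup_x|u_i(x)-v(t_i,x)|,
\]
except that for a stationary method we count only $i=0$. We put $H=\sum_ih_i^2$ and $\varrho_i=\gamma_ih_i$. Throughout, $H$ and $\eps>0$ are below a sufficiently small constant. A sequence $(d_i)$ is \emph{balanced} if $|\sum_{j\ge i}d_j|\le C\eps$ for all $i$. Its terms are then $O(\eps)$.

\subsection{One-Dimensional Costs}

We first examine the four costs
\begin{equation}\label{four}
x_1,\qquad 2x_1,\qquad x_1+\sin x_1,\qquad x_1+\tfrac12\sin2x_1 .
\end{equation}
At step $i$ we use the notation of section \ref{s:local} with $h=h_i$, and $\alpha_i(\cdot)$ is the penalty of $R_i$. Choose any spectra $\psi_i$, identical in the stationary case, such that $\ell_i=\ell(\psi_i)$ and $\bar\alpha_i=\alpha_i(\psi_i)$ satisfy
\begin{equation}\label{tangent}
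\ell_i-\bar\alpha_i\ge R_i[B]-\eps/N.
\end{equation}
Let $\nu_i,\theta_i$ correspond to $\psi_i$. For a spectrum of finite penalty, define its slack
\[
\varsigma_i(\psi)=(\ell_i-\bar\alpha_i)-\big(\ell(\psi)-\alpha_i(\psi)\big).
\]
We compare $\theta_i$ with the measure $\theta_i^*$ of the Wang spectrum with the same mass:
\begin{equation}\label{thetastar}
\int\phi\,d\theta_i^*=\int_0^{\ell_i}\Eb\,\phi(B+u)\,du.
\end{equation}

\begin{lemma}\label{l:tests}
Suppose the errors on the costs \eqref{four} are at most $\eps$. Then there are numbers $G_i\ge\bar\alpha_i$ with $\sum G_i\le C\eps$ such that, for every trigonometric polynomial $\phi$ of degree at most two with $\sup|\phi|\le1$:
\begin{enumerate}
\item[\rm(i)] the sequence $d_i^0=\varrho_i+\ell_i-\gamma h_i$ is balanced;
\item[\rm(ii)] the sequence $\int\phi\,d(\theta_i-\theta_i^*)$ is balanced;
\item[\rm(iii)] $\big|\int\phi\,d(\theta_\psi-\theta_i)\big|\le C\big(G_i+\varsigma_i(\psi)\big)$ whenever $\alpha_i(\psi)<\infty$.
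\end{enumerate}
\end{lemma}
\begin{proof}
For the cost $x_1$ we have $v=x_1+\gamma(T-t)$, and step $i$ adds the constant $\varrho_i+R_i[B]$. By \eqref{tangent},
\begin{equation}\label{linear}
\Big|\sum_{j\ge i}(\varrho_j+\ell_j-\bar\alpha_j-\gamma h_j)\Big|\le2\eps\quad\text{for all }i.
\end{equation}
In the stationary case this follows from $i=0$, because the summands are equal. Put $G_i^0=R_i[2B]-2\ell_i+\bar\alpha_i\ge0$. The cost $2x_1$ gives
\[
\sum_i(2\varrho_i+2\ell_i-\bar\alpha_i+G_i^0)\le2\gamma T+\eps.
\]
Together with \eqref{linear}, this yields $\sum(\bar\alpha_i+G_i^0)\le5\eps$, and (i) follows. Moreover, $\alpha_i(\psi)\ge0$ and $2\ell(\psi)-\alpha_i(\psi)\le R_i[2B]$ imply
\begin{equation}\label{mass}
-\bar\alpha_i-\varsigma_i(\psi)\le\ell(\psi)-\ell_i\le G_i^0+\varsigma_i(\psi).
\end{equation}

Now fix $k\in\{1,2\}$, write $x$ for $x_1$, and take the cost $x+k^{-1}\sin kx$. Its value function is
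\[
v(t,x)=x+\gamma(T-t)+k^{-1}\ee^{-k^2(T-t)/2}\sin k\big(x+\gamma(T-t)\big),
\]
since this function is nondecreasing and solves $v_t+\frac12v_{xx}+\gamma v_x=0$. The functions $u_i$ are nondecreasing, and $u_i(x)-x$ is $2\pi$-periodic. Let $U_i$ be the $k$th Fourier coefficient of $u_i(x)-x$. By \eqref{kusuoka}, the periodic function
\[
x\mapsto u_i(x)-\int u_{i+1}(x+\varrho_i+w)\,\nu_\psi(dw)+\alpha_i(\psi)
\]
is nonnegative. Let $G_i^k$ be its mean for $\psi=\psi_i$. For general $\psi$ its mean is $G_i^k+\varsigma_i(\psi)$. The means of $u_i(x)-x$ telescope, so \eqref{linear} gives $\sum_iG_i^k\le3\eps$.

Every Fourier coefficient of a nonnegative function is bounded by its mean. With $\hat\nu(k)=\int\ee^{\ii kw}\nu(dw)$, we obtain
\begin{equation}\label{fourier}
\big|U_i-U_{i+1}\ee^{\ii k\varrho_i}\hat\nu_\psi(k)\big|\le G_i^k+\varsigma_i(\psi).
\end{equation}
Write $\hat\nu_i(k)=\ee^{\ii k\ell_i-k^2h_i/2}(1+\zeta_i)$ and $\varPi_i=\prod_{j\ge i}(1+\zeta_j)$. By \eqref{theta} and \eqref{thetastar},
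\begin{equation}\label{zeta}
\ii k\int\ee^{\ii kw}\,d(\theta_i-\theta_i^*)=\ee^{\ii k\ell_i-k^2h_i/2}\zeta_i,\qquad\text{so}\qquad|\zeta_i|\le2k\ell_i\,\ee^{k^2h_i/2}.
\end{equation}
We iterate \eqref{fourier} with $\psi=\psi_i$, using $|\hat\nu_i|\le1$ and (i), to get
\[
U_i=U_N\,\ee^{(\ii k\gamma-k^2/2)(T-t_i)}\,\varPi_i+O(\eps).
\]
Comparison with $v$ gives $\varPi_i=1+O(\eps)$. In the stationary case we first get this for $i=0$ only. But then $N\ell_0\le1+C\eps$, and \eqref{zeta} gives $N|\log(1+\zeta_0)|\le5<2\pi$. Hence $N\log(1+\zeta_0)=O(\eps)$, and the estimate extends to all $i$.

Consequently $|\zeta_i|\le C\min(\eps,\ell_i)$. As $\varPi_i-\varPi_{i+1}=\zeta_i\varPi_{i+1}$, the first expression in \eqref{zeta} equals $\varPi_i-\varPi_{i+1}+O(\eps(h_i+\ell_i))$. Summation proves (ii), because $\theta_i$ and $\theta_i^*$ have equal masses.

We also have $|U_i|\ge c$. Applying \eqref{fourier} to both $\psi$ and $\psi_i$ gives $|\hat\nu_\psi(k)-\hat\nu_i(k)|\le C(2G_i^k+\varsigma_i(\psi))$. With \eqref{theta} and \eqref{mass}, this proves (iii) for $G_i=\bar\alpha_i+G_i^0+2G_i^1+2G_i^2$.
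\end{proof}

Put $s_i=h_i+\ell_i+\varrho_i$. By (i), $s_i\le C(h_i+\eps)$ and $\sum s_i\le C$. It follows that
\begin{equation}\label{sums}
\sum s_i^2\le C(H+\eps),\qquad\sum s_i^3\le C(H^{3/2}+\eps).
\end{equation}

\subsection{Expansion of One Step}

Part (iii) of Lemma \ref{l:tests} says that a spectrum can differ from $\psi_i$ only by paying for it in slack. This determines the action of the method on all flat functions. Let $\Lc=\frac12(\partial_1^2+\partial_2^2)$ and define
\[
\Gc[f]=\Lc f+\gamma p,\qquad \Gc'[f]=(\Lc+\gamma e\cdot\nabla)\Gc[f].
\]
A smooth value function with nonvanishing gradient satisfies $v_t=-\Gc[v]$ and $v_{tt}=\Gc'[v]$. From $e\cdot\nabla p=f_{ee}$ and $\Lc p=(\Lc f)_e+(\beta^2+\kappa^2)/(2p)$ we get
\begin{equation}\label{Gprime}
\Gc'[f]=\Lc^2f+2\gamma(\Lc f)_e+\gamma^2f_{ee}+\gamma\,\frac{\beta^2+\kappa^2}{2p}.
\end{equation}
The mismatch described in the introduction is
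\[
\varSigma_i[f]=\frac{h_i}{4p}\Big(\ell_i(2\beta^2+\kappa^2)-\gamma h_i(\beta^2+\kappa^2)\Big).
\]

\begin{lemma}\label{l:expansion}
Under the assumption of Lemma \ref{l:tests}, there is a constant $\eta_1>0$ such that, uniformly over $\eta_1$-flat functions $f$ and over $\Rb^2$,
\begin{equation}\label{expansion}
\Rc_if=f+h_i\Gc[f]+\frac{h_i^2}2\Gc'[f]+\varSigma_i[f]+\sum_{m=0}^3d_i^m\varLambda_m[f]+O(r_i).
\end{equation}
Here the $\varLambda_m$ are fixed local expressions, and $d_i^m,r_i$ are numbers independent of $f$. The sequences $(d_i^m)$ are balanced, $|d_i^m|\le Cs_i$, and $\sum r_i\le C(\eps+H^{3/2})$.
\end{lemma}
\begin{proof}
Let $Q_i=\int(1-\cos w)^2d\theta_i$ and $r_i=G_i+Q_i+s_i^3+\eps s_i$. By \eqref{thetastar}, the integrals of
\begin{equation}\label{list}
\sin w,\qquad 2(1-\cos w),\qquad 2(1-\cos w)\sin w,\qquad(1-\cos w)^2
\end{equation}
with respect to $\theta_i^*$ are $\ell_i^2/2$, $\ell_ih_i$, $0$, and $0$, each up to $O(s_i^3)$. Lemma \ref{l:tests}(ii) and \eqref{sums} now give the bound on $\sum r_i$. Let $d_i^1,d_i^2,d_i^3$ be the integrals of the first three functions in \eqref{list} with respect to $\theta_i-\theta_i^*$. These sequences are balanced, and $|d_i^m|\le Cs_i$.

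Let $\phi$ be the polynomial of Lemma \ref{l:local}. For every $\psi$ of finite penalty,
\[
\int\phi\,d\theta_\psi-\alpha_i(\psi)=\int\phi\,d\theta_i-\bar\alpha_i-\varsigma_i(\psi)+\int(\phi-1)\,d(\theta_\psi-\theta_i).
\]
We apply Lemma \ref{l:tests}(iii) to $\phi-1$ and to $(1-\cos w)^2$. Lemma \ref{l:local} then yields
\begin{multline*}
R_\psi[f(x+W_{h_i})]-\alpha_i(\psi)-\Eb f(x+W_{h_i})-\int\phi\,d\theta_i\\
\le-\varsigma_i(\psi)+C\eta_1\big(G_i+\varsigma_i(\psi)\big)+C\eta_1(Q_i+h_i^3).
\end{multline*}
We choose $\eta_1\le\eta_0$ with $C\eta_1\le1$. Since $G_i+\varsigma_i(\psi)\ge0$, the right side is at most $r_i$. For $\psi=\psi_i$ the left side is at least $-Cr_i$. Hence
\[
R_i[f(x+W_{h_i})]=\Eb f(x+W_{h_i})+\int\phi\,d\theta_i+O(r_i)=\varPsi(x)+O(r_i),
\]
where, with the index $i$ omitted and $(\varLambda_0,\dots,\varLambda_3)=(p,f_{ee},c_2,c_3)$,
\[
\varPsi=f+h\Lc f+\frac{h^2}2\Lc^2f+\ell p+\frac{\ell^2}2f_{ee}+\ell h\Big((\Lc f)_e+\frac{2\beta^2+\kappa^2}{4p}\Big)+\sum_{m=1}^3d^m\varLambda_m .
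\]

It remains to maximize $\varPsi(x+y)$ over $|y|\le\varrho$. The derivatives of $\varPsi$ of orders $1$ to $3$ are bounded, and $|\nabla\varPsi|\ge c$. The maximizer lies on the boundary circle and equals $\varrho\,\nn(\nabla\varPsi(x))+O(\varrho^2)$. The maximum is therefore
\[
\varPsi+\varrho|\nabla\varPsi|+\tfrac12\varrho^2f_{ee}+O(r),\qquad\text{where}\quad|\nabla\varPsi|=p+h(\Lc f)_e+\ell f_{ee}+O(s^2+\eps).
\]
We substitute $\ell+\varrho=\gamma h+d^0$ and compare with \eqref{Gprime} to obtain \eqref{expansion}.
\end{proof}

\subsection{Two-Dimensional Costs}

The last two costs are
\begin{equation}\label{two}
x_1+\eta\cos(k\cdot x),\qquad k=(0,1)\quad\text{or}\quad k=(1,1)/\sqrt2,
\end{equation}
where $\eta>0$ will be fixed in the proof.

\begin{theorem}\label{t:barrier}
Let $\gamma,T>0$, and let the state be Brownian with $d\ge2$. There are six smooth Lipschitz costs and constants $c,H_0>0$, depending only on $\gamma$ and $T$, with the following property. For every grid with $\sum h_i^2\le H_0$, all radii $\gamma_i\ge0$, and all law-invariant convex risk measures $R_i$, the method \eqref{method} satisfies
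\[
\max_i\,\sup_x|u_i(x)-v(t_i,x)|\ge c\sum_ih_i^2\ge\frac{cT^2}N
\]
for at least one of these costs. For a stationary method, the same bound holds with $i=0$ alone.
\end{theorem}
\begin{proof}
Suppose the errors on \eqref{four} and \eqref{two} are at most $\eps\le H$. The constants below do not depend on $\eta$.

\emph{Step 1: the exact solution.} For a cost \eqref{two} we have $v=x_1+\gamma(T-t)+\eta\varphi(T-t,k\cdot x)$, where $\varphi(s,y)$ is the $2\pi$-periodic solution of
\[
\varphi_s=\tfrac12\varphi_{yy}+\frac\gamma\eta\Big(\sqrt{1+2\eta k_1\varphi_y+\eta^2\varphi_y^2}-1\Big),\qquad\varphi(0,y)=\cos y.
\]
The maximum principle gives $|\varphi_y|\le1$. For $\eta\le\frac12$, the nonlinear term is smooth on this range, and it equals $\gamma k_1\varphi_y+O(\eta)$ together with its derivatives. By standard parabolic regularity and Duhamel's formula, all derivatives of $\varphi$ are bounded uniformly in $\eta$, and
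\[
\varphi=\ee^{-s/2}\cos(y+\gamma k_1s)+O(\eta)
\]
in each $C^m$-norm. In particular,
\begin{equation}\label{betakappa}
p=1+O(\eta),\qquad\beta=\eta k_1k_2\varphi_{yy}+O(\eta^2),\qquad\kappa=\eta k_2^2\varphi_{yy}+O(\eta^2).
\end{equation}

\emph{Step 2: an approximate solution of the recursion.} Define $z_N=0$ and
\[
z_i(x)=\Eb\,z_{i+1}\big(x+(\gamma h_i,0)+W_{h_i}\big)+\varSigma_i[v(t_{i+1},\cdot)](x).
\]
The last term is $O(\eta^2h_is_i)$ in each $C^m$-norm, so $z_i=O(\eta^2H)$ by \eqref{sums}. Put
\[
f_i=v(t_i,\cdot)+z_i,\qquad y_i=\sum_{m=0}^3\Big(\sum_{j\ge i}d_j^m\Big)\varLambda_m[f_i],\qquad\bar u_i=f_i+y_i .
\]
Then $\bar u_N=\varPhi$. Moreover, $y_i=O(\eps)$ and $f_i-f_{i+1}=O(h_i)$ in each $C^m$-norm. For small $\eta$ and $H$, all $\bar u_i$ are $\eta_1$-flat.

We apply \eqref{expansion} to $\bar u_{i+1}$. In all terms except the first, we may replace $\bar u_{i+1}$ by $f_{i+1}$ at a cost $O(\eps s_i)$. The balanced terms are absorbed by the corrector:
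\[
y_{i+1}+\sum_md_i^m\varLambda_m[f_{i+1}]=y_i+O(\eps h_i).
\]
Write $v_{i+1}=v(t_{i+1},\cdot)$. In the terms with $\Gc'$ and $\varSigma_i$, we may replace $f_{i+1}$ by $v_{i+1}$ at a cost $O(s_i^2H)$. For the remaining terms we use
\begin{align*}
\Gc[f_{i+1}]&=\Gc[v_{i+1}]+(\Lc+\gamma\partial_1)z_{i+1}+O(\eta^3H),\\
v(t_i,\cdot)&=v_{i+1}+h_i\Gc[v_{i+1}]+\tfrac12h_i^2\Gc'[v_{i+1}]+O(h_i^3),\\
z_i&=z_{i+1}+h_i(\Lc+\gamma\partial_1)z_{i+1}+\varSigma_i[v_{i+1}]+O(h_i^2H).
\end{align*}
Altogether, $\Rc_i\bar u_{i+1}=\bar u_i+O(r_i+s_i^2H+\eta^3h_iH)$. The operators $\Rc_i$ are nonexpansive, so $\sup|u_0-\bar u_0|$ is bounded by the sum of these residuals. Since $u_0-v(0,\cdot)$ and $y_0$ are $O(\eps)$,
\begin{equation}\label{z0}
\sup|z_0|\le C\big(\eps+H^{3/2}+\eta^3H\big).
\end{equation}

\emph{Step 3: two incompatible conditions.} Define
\[
A=\sum_i\ee^{-(T-t_{i+1})}h_i\ell_i,\qquad D=\gamma\sum_i\ee^{-(T-t_{i+1})}h_i^2\ge\gamma\ee^{-T}H.
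\]
The function $z_0$ is periodic in $k\cdot x$, and its mean is the sum of the means of $\varSigma_i[v_{i+1}]$. By \eqref{betakappa}, this mean is
\[
\frac{\eta^2}8\Big((2k_1^2k_2^2+k_2^4)A-(k_1^2k_2^2+k_2^4)D\Big)+O(\eta^3H).
\]
For the two directions in \eqref{two}, the expression in parentheses is $A-D$ and $\frac34A-\frac12D$. But
\[
D=4\big(\tfrac34A-\tfrac12D\big)-3(A-D).
\]
Thus \eqref{z0} implies $\eta^2H\le C(\eps+H^{3/2}+\eta^3H)$. We fix a small $\eta$ with $C\eta\le\frac14$, and then a small $H_0$ with $C\sqrt{H_0}\le\eta^2/4$. This gives $\eps\ge cH$. Finally, $H\ge T^2/N$ by the Cauchy--Schwarz inequality.
\end{proof}

Together with Theorem \ref{t:bracket}, this shows that the best order in the class \eqref{method} is exactly one for $d\ge2$. It also shows that the order in Theorem \ref{t:upper} is optimal.

\begin{remark}
Theorem \ref{t:barrier} makes no claim about risk measures that vary with the state, about nonstationary methods judged at time zero only, or about extrapolation from several grids.
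\end{remark}

\section{Applications}\label{s:appl}

Lemma \ref{l:tests} also shows that two widely used risk measures fall well short of order one. The first is the mean--semideviation
\[
R[\xi]=\Eb\xi+\vartheta\,\|(\xi-\Eb\xi)_+\|_{L^r},\qquad0\le\vartheta\le1,
\]
which underlies the driver in the first example of \cite{RY}. The second is the Average Value at Risk, whose spectrum is $\mathbf 1_{(-z,\infty)}/\Pb(\Nc>-z)$.

\begin{proposition}
Consider a stationary method \eqref{method} with $\gamma_i=0$ and step $\Delta=T/N$. For large $N$, its largest error at time zero on the costs \eqref{four} is at least
\begin{enumerate}
\item[\rm(i)] $c_r\sqrt\Delta$, for the mean--semideviation of a fixed order $r\in(1,\infty)$ and any weight $\vartheta$;
\item[\rm(ii)] $c\sqrt{\Delta\log(1/\Delta)}$, for the Average Value at Risk at any level.
\end{enumerate}
The weight and the level may depend on $N$.
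\end{proposition}
\begin{proof}
Let $\eps>0$ bound the four errors; we may assume that it is small. Let $\psi$ attain the supremum in \eqref{kusuoka} at $B=\sqrt\Delta\,\Nc$. By Lemma \ref{l:tests}(i), $c\Delta\le\ell(\psi)\le C\Delta$. We apply Lemma \ref{l:tests}(ii) to $\sin w$. Since $|\int\sin w\,d\theta_i^*|\le\ell_i^2/2$, identity \eqref{theta} gives
\begin{equation}\label{skew}
\frac{|\Cov(\cos B,\psi(\Nc))|}{\Cov(B,\psi(\Nc))}\le C(\eps+\Delta).
\end{equation}
In case (i), $\psi(\Nc)$ is an affine function of $\Nc_+^{r-1}$, and $\Cov(\Nc^2,\Nc_+^{r-1})=(r-1)\Eb\Nc_+^{r-1}$. The left side of \eqref{skew} is therefore
\[
\frac{(r-1)\,\Eb\Nc_+^{r-1}}{2\,\Eb\Nc_+^r}\sqrt\Delta+O(\Delta^{3/2}).
\]
In case (ii), $\ell(\psi)=\sqrt{\Delta/2\pi}\;\ee^{-z^2/2}/\Pb(\Nc>-z)$. The bounds on $\ell(\psi)$ force $z>0$ and $z^2=\log(1/\Delta)+O(1)$. Expanding the cosine, we find that the left side of \eqref{skew} is $\frac12z\sqrt\Delta+O(z^3\Delta^{3/2})$. Both assertions follow.
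\end{proof}

In both cases the loss comes from the asymmetry of the spectrum, which changes the variance of each increment. The Wang spectrum shifts a Gaussian increment and leaves its variance unchanged.

\end{document}
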